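# Tight Bounds on Subtraction-Free Circuits for Inference in Bayesian Networks with Noisy-MAX and NIN-AND Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative Factorization (MF) speeds up inference with causal independence models by using potentials with negative values. We show that its worst-case efficiency cannot be matched by any circuit that only adds and multiplies nonnegative numbers, and we determine the loss. Let $w$ be the treewidth of a Bayesian network before moralization. Up to polynomial factors, the worst-case size of such circuits is $3^w$ for two-layer noisy-OR networks and $4^w$ for general noisy-OR networks. For effects with a fixed number $\eta$ of active values, it is $(3\eta+1)^w$ for noisy-MAX, and $(3\eta+4)^w$ for direct NIN-AND gates together with noisy-OR. MF achieves $2^w$, $3^w$, $(2\eta+1)^w$ and $(2\eta+3)^w$, respectively. Tight bounds are also obtained for noisy adders. The lower bounds need no complexity assumption, and they hold even if the posterior is only approximated within total variation distance 0.99.

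*Keywords:* Bayesian networks, causal independence models, multiplicative factorization, NIN-AND gates, arithmetic circuits, treewidth, lower bounds.

## 1. Introduction

Causal independence models, such as noisy-OR [1], noisy-MAX [2] and the Non-Impeding Noisy-AND (NIN-AND) gates [3], specify a family of a Bayesian Network (BN) by linearly many parameters. Two groups of techniques exploit them in inference. The first works with nonnegative numbers. It includes parent divorcing [4], temporal transformation [5], heterogeneous factorization [6] and compilation into arithmetic circuits [7]. The second relies on cancellation. It includes Quickscore [8], Multiplicative Factorization (MF) [9, 10] and tensor rank-one decomposition [11]. Xiang and Jin [3] developed MFs for multi-valued NIN-AND gates and trees, and observed large gains on sparse BNs.

The two groups have been compared technique by technique, e.g., [10, 12]. Such comparisons leave open whether negative potentials are essential. A better divorcing, a better choice of hidden variables, or a better compiler might achieve the same efficiency without them.

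Known lower bounds do not settle this question. Subtraction gives exponential savings for certain polynomials [13, 14] and probabilistic circuits [15], but these results do not determine the cost of the gates above as a function of treewidth. The general bounds in terms of treewidth [16, 17] have the form $2^{\Omega(w)}$, which cannot distinguish one base from another. Closer to this work are the tight subtraction-free bounds for homomorphism polynomials of a fixed pattern [18], and the separation of pure from algebraic dynamic programming for connectivity problems of small pathwidth [19]. For our gates, the efficiency of MF on path decompositions is attainable without subtraction (Theorem 2). A separation must therefore come from the branching of a junction tree.

The main contribution of this paper is the exact base of the worst-case size of subtraction-free circuits for each of these gates, with the treewidth of the unmoralized BN as the exponent. In every case it exceeds the base attainable with subtraction. The lower bounds apply to circuits of any structure and to coarse approximations of the posterior. They also yield tight bounds for compiling CNF formulas and for pure dynamic programming on dominating sets.

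Sec. 2 defines the models and states the main theorem. Sec. 3 proves the upper bounds. Sec. 4 gives a criterion for circuit lower bounds. Sec. 5 analyzes the gates, and Sec. 6 constructs BNs that meet the criterion. Consequences outside BNs are derived in Sec. 7.

## 2. Gate Models and Inference Circuits

### 2.1. Gate Models

Every variable has one *inactive* value, and its other values are *active*. An effect has domain $\{0,\dots,\eta\}$, where $\eta\ge1$ and $0$ is inactive. We use the operator formulation of causal independence [5, 6].

**Definition 1.** *A **gate** consists of a finite set $M$, a commutative and associative operation $*$ on $M$ with identity $\iota$, and a map $\varphi:M\to\{0,\dots,\eta\}$ with $\varphi(\iota)=0$. In a **model** of the gate, each cause $c_i$ independently makes a contribution $\xi_i\in M$ with probability $p_i(\xi_i\mid c_i)$. An inactive cause contributes $\iota$. The effect is $\varphi(\xi_1*\cdots*\xi_n)$.*

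We consider three kinds of gates.

*Graded gates.* Let $M=\{0,\dots,\eta\}$, let $\varphi$ be the identity, and fix a set of *breakpoints* in $M$ that includes $0$ and $\eta$. If $a,a'\in[b,b']$ for consecutive breakpoints $b<b'$, then $a*a'=\min(b',a+a'-b)$. Otherwise, $a*a'=\max(a,a')$.

If every value is a breakpoint, this is noisy-MAX, which is the dual NIN-AND gate [3, Theorem 1]. Its case $\eta=1$ is noisy-OR. If only $0$ and $\eta$ are breakpoints, it is the saturating adder. By [20], graded gates cover all commutative, associative, nondecreasing operations with identity $0$ in which raising an argument by one raises the result by at most one. Our proofs do not use this characterization.

For $e>0$, let $b_e$ be the largest breakpoint below $e$. Put $b_0=0$ and $t_e=e-b_e$. Then $\xi_1*\cdots*\xi_n=e$ iff every $\xi_i\le e$ and

$$\sum_i\max(0,\xi_i-b_e)\ \begin{cases}\ge t_e&\text{if $e$ is a breakpoint,}\\ =t_e&\text{otherwise.}\end{cases}\tag{1}$$

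*Direct NIN-AND gates.* Let $M=\{0,\dots,\eta,\bot\}$, where $\bot$ is the identity and $*$ is the minimum on numbers. The map $\varphi$ fixes numbers and sends $\bot$ to $0$. An active cause contributes a number. If some cause is active, then $P(e\ge k)$ is the product of $P(\xi_i\ge k)$ over active causes, which is Eqn. (9) of [3].

*Modular adders.* Here $*$ is addition modulo $\eta+1$ and $\varphi$ is the identity. The case $\eta=1$ is noisy-XOR.

The *class* of a gate consists of the BNs in which every root has at most $|M|$ values and every non-root is a model of that gate or of noisy-OR. Any variables may be observed. We also consider the class of *two-layer noisy-OR* BNs, in which roots are binary and every non-root is an observed noisy-OR leaf. An observed leaf is a *finding*. It is *positive* if it is active, and *negative* otherwise.

The *skeleton* of a BN is obtained by dropping the direction of links, without moralization. Treewidth and pathwidth of a BN always refer to its skeleton.

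### 2.2. Inference Circuits

Let $V$ be the set of unobserved variables. Introduce an *indicator* $\lambda_{v,a}$ for each $v\in V$ and each value $a$ of $v$. We identify a function $f$ on assignments of $V$ with the polynomial

$$\sum_x f(x)\prod_{v\in V}\lambda_{v,x_v}.\tag{2}$$

For $f(x)=P(x,\text{observations})$, we call it the *evidence polynomial* [7]. It gives the probability of the observations combined with arbitrary likelihood evidence on $V$.

A *circuit* is an acyclic graph of binary sum and product units whose inputs are indicators and real constants. Its *size* is the number of units. It is *subtraction-free* if all constants are nonnegative. It *represents* a distribution $Q$ if it computes the polynomial (2) of a positive multiple of $Q$.

Variable elimination, the collect phase of junction tree propagation, and recursive conditioning trace out subtraction-free circuits whenever the potentials are nonnegative. This remains true after any hidden variables are introduced. Computations that use division are outside the model.

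### 2.3. Main Result

Table 1 assigns two numbers $\kappa<\beta$ to each class.

**Table 1:** The base $\kappa$ attained with subtraction, and the optimal base $\beta$ without it

| class | $\kappa$ | $\beta$ |
|---|---|---|
| two-layer noisy-OR | $2$ | $3$ |
| noisy-OR | $3$ | $4$ |
| noisy-MAX (dual NIN-AND) | $2\eta+1$ | $3\eta+1$ |
| saturating adder | $\binom{\eta+2}{2}$ | $\binom{\eta+3}{3}$ |
| any graded gate | $\sum_{e=0}^{\eta}(t_e+1)$ | $\sum_{e=0}^{\eta}\binom{t_e+2}{2}$ |
| direct NIN-AND | $2\eta+3$ | $3\eta+4$ |
| modular adder | $(\eta+1)^2$ | $(\eta+1)^3$ |

**Theorem 1.** *Fix a class in Table 1. The following hold, with implicit constants depending on the class only.*

1. *For every BN in the class with $N$ nodes and treewidth at most $w$ ($w\ge2$), the evidence polynomial has a circuit of size $w^{O(1)}\kappa^wN$ and a subtraction-free circuit of size $w^{O(1)}\beta^wN$.*
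2. *For every sufficiently large $w$, the class contains a BN with $O(w^3)$ nodes, treewidth at most $w$, and observations of positive probability, with the following property. For all $0<\delta\le1$, every subtraction-free circuit that represents a distribution within total variation distance $1-\delta$ of the joint posterior over $V$ has size $\Omega(\delta^3\beta^w)$.*

Exact computation of the evidence polynomial is covered by $\delta=1$. On the BNs of the second statement, subtraction therefore saves a factor of at least $(\beta/\kappa)^w/w^{O(1)}$.

## 3. Inference with and without Subtraction

The upper bounds adapt dynamic programming on tree decompositions [21, 22, 23]. For NIN-AND gates, the base $\kappa$ can also be read from [3]. The family potentials of the dual and direct gates there have $2\eta+1$ and $2\eta+3$ nonzero entries. Taking these entries as the states of a node turns the MF into a pairwise model on the skeleton.

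### 3.1. Counters

For each $m\in M$, the event $\xi_1*\cdots*\xi_n=m$ can be tested by a *counter*. It starts at $0$. Each contribution either causes rejection or adds an amount that depends only on the contribution and on $m$. The counter accepts if it ends in a specified state.

For graded gates, Eqn. (1) gives an exact or a saturating counter with $t=t_m$, as in Table 2. A modular adder uses cyclic counters. For a direct gate, $*$ is the maximum under the order $\bot,\eta,\dots,1,0$. Hence it uses the counters of noisy-MAX with $\eta+1$ in place of $\eta$.

**Table 2:** Types of counters

| type | states | on overflow | modulus $p(z)$ | products |
|---|---|---|---|---|
| exact | $0,\dots,t$ | reject | $z^{t+1}$ | $\binom{t+2}2$ |
| saturating | $0,\dots,t$ | stay at $t$ | $z^{t+1}-z^t$ | $\binom{t+2}2$ |
| cyclic | $0,\dots,\eta$ | wrap around | $z^{\eta+1}-1$ | $(\eta+1)^2$ |

Suppose that two disjoint groups of causes give weights $f_a$ and $g_a$ to the counter states. The weights for their union, called the *merge*, are the coefficients of $(\sum_af_az^a)(\sum_ag_az^a)$ modulo $p(z)$. A bilinear map *uses $r$ products* if it has the form $C(Af\circ Bg)$, where $A,B,C$ are matrices and $\circ$ is the entrywise product of vectors of length $r$.

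**Proposition 1.** *The merge uses the number of products in Table 2 with nonnegative $A,B,C$. For any modulus $p$ with distinct real roots, it uses $\deg p$ products with real $A,B,C$.*

Proof: For an exact counter, take $f_ag_b$ with $a+b\le t$. For a saturating counter, take $f_ag_b$ with $a+b<t$, and the $t+1$ products $f_a\sum_{b\ge t-a}g_b$. For a cyclic counter, take all $f_ag_b$. For the second statement, evaluate both factors at the roots of $p$, multiply, and interpolate. □

**Example 1.** *For a positive noisy-OR finding, the merge has $h_0=f_0g_0$ and*

$$h_1=f_1(g_0+g_1)+f_0g_1=(f_0+f_1)(g_0+g_1)-f_0g_0.$$

*The first expression needs three products in total. The second, which corresponds to MF, needs two.*

### 3.2. Propagation

**Theorem 2.** *Statement 1 of Theorem 1 holds. If the pathwidth is at most $w$, then size $w^{O(1)}\kappa^wN$ is attained without subtraction.*

Proof: The *state* of a root is its value. The state of a non-root is a pair $(m,s)$, where $m\in M$ and $s$ is a state of the counter for $m$. The value of this node is $\varphi(m)$. Discard states that conflict with observations. Summing Table 2 over $m$ shows that each node has at most $\kappa$ states, and that its merges use at most $\beta$ nonnegative products in total.

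Take a nice tree decomposition with $O(wN)$ steps and empty root and leaf clusters [23]. Each step introduces a node, introduces a link, forgets a node, or joins two copies of a cluster. Each link is introduced once and each node is forgotten once. We keep a table indexed by the states of the current cluster, starting with the constant $1$.

- Introducing a node allows each of its values, or each $m$ with $s=0$ for a non-root.
- Introducing a link $(u,v)$ sums over the contribution of $u$ to $v$, weighted by its probability given the value of $u$, and updates the counter of $v$.
- Forgetting $v$ sums over its states, keeping only accepting ones for a non-root. It multiplies by the indicator of $v$ if $v$ is unobserved, and by the prior if $v$ is a root.
- A join requires equal root values and equal $m$ in the two tables, and merges the counters.

By induction, each entry is the total weight of those choices of forgotten values and introduced contributions that lead to the given states, with all forgotten counters accepting. For any contributions to a node, exactly one $m$ is accepted. Hence the final entry is the evidence polynomial. No restriction on the probabilities $p_i$ is needed here.

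A step other than a join takes $O(\kappa^w)$ subtraction-free operations. This proves the claim on pathwidth.

A join is the tensor product of at most $w+1$ bilinear maps, one per node. Suppose that each uses at most $r\ge\kappa$ products. Apply the matrices $A$ and $B$ one coordinate at a time, multiply entrywise, and apply the matrices $C$ one coordinate at a time. This takes $O(wr^w)$ operations. With $r=\beta$, it is subtraction-free.

To obtain $r=\kappa$, we use standard perturbation and interpolation. Replace each modulus $p$ by $(1-\rho)p+\rho p^\circ$, where $p^\circ$ is monic of the same degree and has distinct real roots. For $\rho$ near $1$, the new modulus has distinct real roots, and Prop. 1 applies. The joined table is a polynomial in $\rho$ of degree $O(w)$. Its value at $\rho=0$ is therefore a fixed linear combination of its values at $O(w)$ points near $1$. □

## 4. On the Size of Subtraction-Free Circuits

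It is classical that a convolution of explicitly given tables needs many products without subtraction [24]. This does not bound the cost of inference. The tables at a join are intermediate results of a small BN, and a circuit need not form them. It may split the variables in other ways, and differently in different summands. We define a property that makes every such choice expensive.

Fix three disjoint nonempty *blocks* $Y_1,Y_2,Y_3\subseteq V$.

**Definition 2.** *A nonempty set $S$ of assignments of $V$ is **rigid** if, whenever $X\subseteq V$ contains at least half of each of two blocks, at most four members of $S$ have the same restriction to $X$.*

Call a set of variables *large* if it contains more than half of each of two blocks. Prop. 2 is a product decomposition of the kind used in [13, 25], with a stopping rule adapted to three blocks.

**Proposition 2.** *Let a subtraction-free circuit of size $s$ compute the polynomial (2) of a nonzero function $f$. Then $f$ is a sum of at most $s$ terms $f_1(X_1)f_2(X_2)f_3(X_3)$. In each term, the factors are nonnegative and $X_1,X_2,X_3$ partition $V$ into parts that are not large. The partition may depend on the term.*

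Proof: Remove units that compute zero or do not feed the output. Nothing cancels. Hence, for each remaining unit, there is a monomial whose product with every monomial of the unit occurs in the output. It follows that all monomials of the unit consist of exactly one indicator for each variable of a common set, its *scope*. Inputs of a sum have equal scopes, and inputs of a product have disjoint scopes.

Call a product unit *central* if its scope is large and the scopes of its inputs are not. We claim that each unit of large scope computes a sum of terms $f_uh_u$, where $f_u$ is computed by a central unit $u$ and $h_u$ is nonnegative over the rest of the scope.

We use induction. An indicator or a constant does not have large scope. At a sum, add the two expansions and collect terms with the same $u$. A product is central or has an input of large scope. In the latter case, multiply the expansion of that input by the other input. This proves the claim.

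Apply the claim to the output. For a central $u$, let $X_1,X_2$ be the scopes of its inputs and let $X_3$ be the remaining variables. The first two are not large by definition. Since $X_1\cup X_2$ is large, $X_3$ contains less than half of each of two blocks, so it is not large either. □

Theorem 3 turns the decomposition into lower bounds. A *cost* is a sum of functions of single variables.

**Theorem 3.** *Let $S$ be rigid, and let a subtraction-free circuit of size $s$ represent $Q$.*

1. *If $Q$ is within total variation distance $1-\delta$ of the uniform distribution on $S$, where $\delta>0$, then $s\ge(\delta/12)^3|S|$.*
2. *If $S$ is the set of minimizers of a cost over the support of $Q$, then $s\ge|S|/64$.*

Proof: By Prop. 2, $Q$ is a mixture of at most $s$ distributions $R=R_1(X_1)R_2(X_2)R_3(X_3)$. The complement of a part that is not large contains at least half of each of two blocks. By rigidity, in each term,

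$$\text{the values on any two parts are shared by at most four members of }S.\tag{3}$$

For statement 1, let $\theta=\delta/12$. Call $x\in S$ *heavy* for $R$ if $R_1(x)\ge\theta$ and $R_2(x)\ge\theta$. Each factor has at most $1/\theta$ arguments of probability at least $\theta$. By (3), at most $4/\theta^2$ members are heavy for $R$. Also by (3),

$$\sum_{x\in S:\ R_1(x)<\theta}R(x)\le\theta\sum_{x\in S}R_2(x)R_3(x)\le4\theta,$$

and likewise with $R_1$ and $R_2$ exchanged.

Let $S'$ consist of the members of $S$ that are heavy for no term. Then $Q(S')\le8\theta$, while the uniform distribution gives $S'$ probability at least $1-4s/(\theta^2|S|)$. Hence

$$1-\delta\ge1-\frac{4s}{\theta^2|S|}-8\theta .$$

Since $\delta=12\theta$, we get $s\ge\theta^3|S|$.

For statement 2, the support of each term is a product of three sets. The cost is additive over the parts. Hence, if this support meets $S$, the intersection is the product of the least-cost subsets of the three sets. By (3), each subset has at most four elements. Thus a term covers at most $64$ members of $S$, and every member must be covered. □

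## 5. Splittings of Gates

We use a gate in two ways. With three causes, it couples three parts of a BN. With two causes, it relays a symbol from one part to another while occupying a single place in a cluster. Def. 3 specifies what both uses require.

**Definition 3.** *A **splitting** of a gate consists of a set $E$ of effect values, a nonempty set $A_e\subseteq M$ for each $e\in E$, and integer **prices** $\ell_r(e,a)$ for $r\in\{2,3\}$ and $a\in A_e$, such that the following hold.*

1. *If $a_1,\dots,a_r\in A_e$ and $\varphi(a_1*\cdots*a_r)=e$, then $\sum_i\ell_r(e,a_i)\ge0$. If in addition the sum is zero, $(e;a_1,\dots,a_r)$ is a **tight** pair or triple.*
2. *In a tight triple, $e$ and any two of the $a_i$ determine the third.*
3. *For each $a\in A_e$, exactly one $a'\in A_e$ makes $(e;a,a')$ tight.*

The set of *symbols* is $\Gamma=\{(e,a):e\in E,\ a\in A_e\}$. By condition 3 and commutativity, $\sigma(e,a)=(e,a')$ is an involution of $\Gamma$.

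**Proposition 3.** *Each gate in Table 1 has a splitting with $\beta$ tight triples. For two-layer noisy-OR, there is a splitting with $E=\{1\}$ and three tight triples.*

Proof: Unless stated otherwise, let $E=\{0,\dots,\eta\}$.

For a graded gate, let $A_e=\{b_e,\dots,e\}$ and $\ell_r(e,a)=r(a-b_e)-t_e$. The total price is $r\,(\sum_i(a_i-b_e)-t_e)$. By Eqn. (1), condition 1 holds, and the tight tuples are those with $\sum_i(a_i-b_e)=t_e$. Conditions 2 and 3 follow, and there are $\binom{t_e+2}{2}$ tight triples for $e$. Taking $\eta=1$ and $E=\{1\}$ gives the two-layer case.

For a direct gate and $e\ge1$, let $A_e=\{\bot,e\}$ with respective prices $-1$ and $r-1$. The effect is $e$ iff some $a_i=e$. The tuple is tight iff exactly one $a_i=e$. This gives three tight triples.

For $e=0$, let $A_0=\{\bot,\eta,0\}$ with respective prices $0$, $-1$ and $r-1$. The effect is $0$ iff all $a_i=\bot$ or some $a_i=0$. In the first case the total price is zero. In the second it is nonnegative, and it is zero iff one entry is $0$ and the others are $\eta$. The tight triples are thus

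$$(\bot,\bot,\bot),\quad(0,\eta,\eta),\quad(\eta,0,\eta),\quad(\eta,\eta,0).$$

The tight pairs are $(\bot,\bot)$, $(0,\eta)$ and $(\eta,0)$. Conditions 2 and 3 hold, and there are $3\eta+4$ tight triples in total.

For a modular adder, let $A_e=M$ and let all prices be zero. For each $e$, any $r-1$ entries extend uniquely to a tight tuple. This gives $(\eta+1)^3$ tight triples. □

## 6. Construction of Hard Bayesian Networks

### 6.1. Overview

Fix a class, its splitting from Prop. 3, and an integer $n$. The BN has $n$ *core* gates and three *sides*. Each side supplies one cause to each core gate, and so sees a string in $\Gamma^n$. It writes this string into its block in an error-correcting code. Half of a block then nearly determines the string, and two strings determine the third.

Codes have been used before to handle arbitrary partitions of variables [26, 27]. The layout of each side in rows and columns follows reductions for pathwidth [28].

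**Example 2.** *In the two-layer case, the core gates are $n$ positive findings. In a cheapest explanation, each is explained by exactly one side. Each side encodes the set of findings that it explains. One side has $2^n$ possibilities, while the three sides together have $3^n$.*

We use the concatenation of a Reed–Solomon code with a Hadamard code.

**Proposition 4.** *For each $k\ge1$, there is a linear code $\mathbb F_2^k\to\mathbb F_2^L$ with $L=O(k^2)$, such that the values at any $L/2$ or more positions are consistent with at most two messages.*

Proof: Let $q$ be a power of two with $3k\le q<6k$, and let $L=q^2$. View a message as a polynomial $u$ of degree less than $k$ with coefficients in $\mathbb F_2$. The bit at position $(\alpha,\alpha')\in\mathbb F_q^2$ is the trace of $\alpha'u(\alpha)$ to $\mathbb F_2$.

A nonzero $u$ has fewer than $q/3$ roots, and each other $\alpha$ yields $q/2$ ones. Hence codewords of distinct messages differ at more than $L/3$ positions. If three such codewords agreed at $L/2$ positions, each remaining position would add at most $2$ to the sum of their three pairwise distances. That sum would be at most $L$, a contradiction. □

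Label the symbols by distinct bit strings of equal length, and apply the code to the concatenated labels of $(\gamma_1,\dots,\gamma_n)\in\Gamma^n$. Then $L=O(n^2)$. By linearity, code bit $h$ has the form $\sum_j\chi_{j,h}(\gamma_j)\bmod2$ for functions $\chi_{j,h}:\Gamma\to\{0,1\}$.

### 6.2. Gates and Cells

Below, $i\in\{1,2,3\}$ is a side, $j\in\{1,\dots,n\}$ is a row, and $h\in\{1,\dots,L\}$ is a column. Create the following nodes.

- A core gate $g_j$ with three parents. We also write $g_{i,j,0}=g_j$.
- A *relay* gate $g_{i,j,h}$ with two parents, for $h<L$.
- A binary root $y_{i,j,h}$. We let $y_{i,0,h}$ be the constant $0$.

Each parent of a gate is a separate root with domain $M$ and inactive value $\iota$. It contributes its own value with probability one. In the two-layer case, all gates are observed at $1$ and count as constants below. In the other cases they are unobserved. The blocks are $Y_i=\{y_{i,n,h}:1\le h\le L\}$.

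A *port* is a gate together with one of its parents. Its value is the pair of their values. The *cell* $(i,j,h)$ consists of the following, at most six variables in all.

- The *entry port*, made of $g_{i,j,h-1}$ and its $i$th parent if $h=1$, or its second parent if $h>1$.
- The *exit port*, made of $g_{i,j,h}$ and its first parent. It is absent if $h=L$.
- The bits $y_{i,j-1,h}$ and $y_{i,j,h}$.

Every port belongs to exactly one cell. A tuple of values for the cell is *legal* if the entry port has a value $\gamma\in\Gamma$, the exit port (if present) has the value $\sigma(\gamma)$, and

$$y_{i,j,h}=y_{i,j-1,h}+\chi_{j,h}(\gamma)\bmod 2.$$

The price $\ell(\tau)$ of a legal tuple $\tau$ is the sum of the prices of its ports, using $\ell_3$ for core gates and $\ell_2$ for relays.

**Proposition 5.** *Consider the assignments in which every gate has the value determined by its parents and every cell is legal. Their total price is nonnegative. Exactly $\beta^n$ of them have price zero, and these form a rigid set.*

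Proof: Group the ports by gates. By condition 1 of Def. 3, each gate has nonnegative price. The total is zero iff all gates are tight.

If the first port of a tight relay has value $\sigma(\gamma)$, its second port has value $\gamma$. Hence, at price zero, all entry ports in row $j$ of side $i$ carry the same symbol $\gamma_{i,j}$, namely the value of the $i$th port of $g_j$. The tight triples at the core gates thus determine all variables. Conversely, every choice of $n$ tight triples extends in this way to an assignment of price zero. This gives $\beta^n$ assignments.

Block $Y_i$ holds the codeword of $(\gamma_{i,1},\dots,\gamma_{i,n})$. By Prop. 4, fixing at least half of each of two blocks leaves at most four possibilities for the corresponding two strings. By condition 2 of Def. 3, these strings determine all the tight triples. □

### 6.3. Enforcing the Cells by Noisy-OR Findings

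The cells are not yet part of the BN. For each cell and each legal tuple $\tau$, add a binary root $z_\tau$, called a *selector*. Add the following positive noisy-OR findings to the cell, with causal probabilities $0$ or $1$.

- One finding that is triggered by any active selector of the cell.
- For each $\tau$ and each variable $v$ whose value $\tau_v$ is active, a finding that is triggered by $v=\tau_v$ or by any active selector of the cell other than $z_\tau$.

An assignment $x$ of $V$ is *feasible* if it is consistent with the gates and the positive findings.

Let $|\tau|$ be the number of active values in $\tau$. Let $|x_C|$ be the number of active values of $x$ in cell $C$, not counting selectors. With $\tau$ ranging over the legal tuples of all cells, define

$$K_1=\sum_\tau z_\tau,\qquad K_2=\sum_C|x_C|-\sum_\tau|\tau|\,z_\tau,\qquad K_3=\sum_\tau\ell(\tau)\,z_\tau .$$

Choose an integer $B$ greater than $4|K_2|$ and $4|K_3|$ on all assignments, and put $K=B^2K_1+BK_2+K_3$. Minimizing $K$ then minimizes $(K_1,K_2,K_3)$ lexicographically. Moreover,

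$$K(x)=\sum_{v\text{ active in }x}c_v$$

for positive integers $c_v$. For a selector $z_\tau$, the coefficient is $B^2-B|\tau|+\ell(\tau)$. For any other variable, it is $B$ times the number of cells that contain the variable.

**Proposition 6.** *The set $S$ of feasible assignments of least cost $K$ is rigid, and $|S|=\beta^n$.*

Proof: A feasible assignment has at least one active selector in each cell. Each assignment of Prop. 5 becomes feasible when exactly the selectors of its own tuples are activated. Hence a minimizer of $K_1$ has exactly one active selector per cell.

If $z_\tau$ is the only active selector of cell $C$, the findings of $C$ state that $x_v=\tau_v$ whenever $\tau_v$ is active. Thus $|x_C|\ge|\tau|$, with equality iff $x_C=\tau$. The minimizers of $(K_1,K_2)$ are therefore the assignments of Prop. 5, each with its uniquely determined selectors. On these, $K_3$ is the total price, and Prop. 5 completes the proof. □

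To finish the BN, give all roots uniform priors. For each $v\in V$, add a negative noisy-OR finding whose only parent is $v$. Its causal probability is $1-\varepsilon^{c_v}$ for each active value of $v$, where $0<\varepsilon<1$.

The posterior is now proportional to $\varepsilon^{K(x)}$ on feasible assignments and is zero elsewhere. As $\varepsilon\to0$, it tends to the uniform distribution on $S$. Fix $\varepsilon$ such that the total variation distance between the two is less than $1/|S|$.

The BN belongs to the given class. In particular, in the two-layer case all roots are binary and all non-roots are observed leaves.

### 6.4. Treewidth and the Lower Bound

**Proposition 7.** *The BN has $O(n^3)$ nodes and treewidth at most $n+c$, where $c$ depends on the class only.*

Proof: There are $3nL=O(n^3)$ cells, each accounting for a bounded number of nodes.

Take the central cluster $\{g_1,\dots,g_n\}$ and attach one path of clusters for each side. The path visits the cells of the side by increasing $h$, and within a column by increasing $j$. The cluster of cell $(i,j,h)$ contains

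- the nodes of its ports, its bits, its selectors and its positive findings;
- the gates $g_{i,j',h-1}$ for $j'>j$;
- the gates $g_{i,j',h}$ for $j'<j$, if $h<L$.

Each cluster has $n+O(1)$ nodes. Every link of a port or into a positive finding of a cell lies in the cluster of that cell.

A relay $g_{i,j,h}$ occurs from cell $(i,j,h)$ through cell $(i,j,h+1)$. A core gate occurs in the center and in an initial segment of each path. A bit occurs in at most two consecutive clusters. Every other node listed occurs once. Finally, attach each negative finding with its parent as a new leaf cluster. The result is a tree decomposition of the skeleton. □

We can now complete the proof of Theorem 1.

**Theorem 4.** *Statement 2 of Theorem 1 holds.*

Proof: Use the BN above with $n=w-c$. Suppose that a subtraction-free circuit of size $s$ represents a distribution $Q$ within distance $1-\delta$ of the posterior.

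If $\delta\ge2/|S|$, then $Q$ is within distance $1-\delta/2$ of the uniform distribution on $S$. By Prop. 6 and Theorem 3,

$$s\ge(\delta/24)^3\,\beta^{\,w-c}.$$

If $\delta<2/|S|$, the right-hand side is less than $1$ and the bound is trivial. □

The bound does not depend on causal probabilities being exactly $0$ or $1$. The posterior is continuous in the parameters, so its distance to the uniform distribution on $S$ stays below $1/|S|$ under all sufficiently small perturbations.

For exact inference in the two-layer case, more is true.

**Corollary 1.** *For every sufficiently large $w$, there is a two-layer noisy-OR structure with $O(w^3)$ nodes, treewidth at most $w$, and all findings positive, with the following property. For all priors in $(0,1)$ and all causal probabilities in $(0,1]$, every subtraction-free circuit for the evidence polynomial has size $\Omega(3^w)$.*

Proof: Remove the negative findings from the BN above. For all such parameters, the support of the posterior is the set of feasible assignments. Apply Prop. 6 and statement 2 of Theorem 3. □

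## 7. Consequences for Compilation and Dynamic Programming

### 7.1. Compilation of CNF Formulas

The incidence graph of a CNF formula joins each clause to its variables. If this graph has treewidth $w$, models can be counted in time $2^w$ times a polynomial [29]. Many model counters instead build a circuit in decomposable negation normal form (DNNF) [30], in which the inputs of every conjunction share no variables. Corollary 2 shows that they cannot attain this bound.

**Corollary 2.** *Every CNF formula with $N$ variables and clauses and incidence treewidth at most $w$ ($w\ge2$) has a DNNF of size $w^{O(1)}3^wN$. For all sufficiently large $w$, some such formula with $N=O(w^3)$ and no negated variables requires DNNF size $3^w/w^{O(1)}$.*

Proof: Treat each clause as a positive finding, to which a variable contributes $1$ iff its literal is true. The proof of Theorem 2 gives a subtraction-free circuit. Replace sums, products and indicators by disjunctions, conjunctions and literals, and replace constants by true or false according to whether they are positive. The result is a DNNF.

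For the lower bound, take the findings of Corollary 1 as clauses. At the cost of a polynomial factor in the number of variables, a DNNF can be made binary and smooth, with all variables occurring [30]. The reverse replacement then gives a subtraction-free circuit whose support is the set of feasible assignments. Apply Prop. 6 and statement 2 of Theorem 3. □

### 7.2. Dominating Sets

On graphs of treewidth $w$, the dominating set problem has a direct dynamic program with base $4$ [21]. Fast subset convolution, which subtracts, lowers the base to $3$ [22]. Pure dynamic programs are modeled by $(\min,+)$ circuits whose inputs are the vertex weights [17, 25]. Corollary 3 shows that base $4$ is optimal for them.

**Corollary 3.** *For every sufficiently large $w$, there is a graph with $O(w^3)$ vertices and treewidth at most $w$ for which both of the following require size $4^w/w^{O(1)}$.*

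1. *A subtraction-free circuit for $\sum_D\prod_{v\in D}x_v$, where $D$ ranges over the dominating sets.*
2. *A $(\min,+)$ circuit for the least weight of a dominating set under all nonnegative vertex weights.*

Proof: Start from Sec. 6.2 for noisy-OR, where $\beta=4$. Replace each gate $g$ by a binary root $\bar g$ and a positive finding whose parents are $\bar g$ and the former parents of $g$. The cells now contain $\bar g$, and read $g$ as $1-\bar g$. Add the selectors and positive findings, and define $K$, as in Sec. 6.3.

Suppose that all cells are legal. Since $A_0=\{0\}$, the value $g=0$ forces all former parents to be inactive. If $g=1$, the new finding forces one of them to be active. Hence $g$ is again their disjunction, and the proof of Prop. 6 applies unchanged.

In the skeleton, contract each $\bar g$ with its new finding. The contracted vertex takes the place of $g$ in Prop. 7. Add a vertex $o$ adjacent to all roots other than the $\bar g$, and a vertex $o'$ adjacent to $o$ only. The treewidth is $n+O(1)$, so we may take $n=w-O(1)$.

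Give each root $v$ the weight $c_v$ and give $o$ the weight $1$. Give $o'$ and each uncontracted finding a weight greater than the sum of these. A set that avoids the latter vertices is dominating iff it consists of $o$ and the active variables of a feasible assignment. Thus the dominating sets of least weight correspond to $S$.

Read a circuit of either kind as a $(+,\times)$ circuit. Its polynomial has two properties: the variables of each monomial form a dominating set, and each minimal dominating set $D$ occurs as a multilinear monomial. This is clear for the first kind. For the second kind, the first property follows by giving weight $0$ to the variables of the monomial and weight $1$ to the others. The second then follows by giving weight $1$ to $D$ and weight $|D|+1$ to the others.

Return to the weights $c_v$ and their extension above. At each sum unit, keep only the inputs whose lightest monomials have the least weight. The resulting circuit produces exactly the lightest monomials. All weights are positive, so these are the multilinear monomials of the dominating sets of least weight. Set $x_o=1$.

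The polynomial is now multilinear and nothing cancels, so the inputs of each product share no variables. Rename $x_v$ as $\lambda_{v,1}$. Pad the inputs of sums, and the output, with factors $\lambda_{v,0}$ for missing variables. This increases the size by a factor $w^{O(1)}$ and gives a polynomial (2) with support $S$. Statement 2 of Theorem 3 completes the proof. □

## 8. Conclusion

We determined, up to polynomial factors, the worst-case size of subtraction-free circuits for inference with noisy-OR, noisy-MAX, NIN-AND gates and noisy adders, as a function of the treewidth of the skeleton. In each case the base is strictly larger than the base attained with negative potentials. Hence no divorcing scheme or compiler that produces such circuits matches MF in the worst case, even when a coarse approximation of the joint posterior is accepted. The gap arises where a junction tree branches.

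Three questions remain open. We have not determined the optimal base when each local model is a NIN-AND tree with several gates. The lower bounds do not cover circuits with division. Finally, it is unknown how the base changes when all findings have leak probabilities bounded away from zero.
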